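# HOW MUCH GRADIENT CAN A TOP-k MASK KEEP? A DATA-RATE THEOREM FOR GAUSS–SOUTHWELL UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GASDU fine-tunes $k$ of $d$ parameters, reselecting those with the largest gradient entries every $M$ steps. Its convergence rate is governed by the *retention factor*, the fraction of gradient energy inside the mask. We ask how much retention can be sustained in the long run from a set of starting points of positive measure. For $L$-smooth, $\mu$-Polyak–Łojasiewicz losses with a unique minimizer, sparse masks and a small step size $\gamma$, the answer is
$$\min\Big\{1,\ \frac kd\Big(\frac L\mu+\frac{\log(d/k)}{M\gamma\mu}\Big)\Big\}.$$
The order is exact for every $k$, and the leading constant is $1$ when $k$ is large or the expression is small. The upper bound is a volume count that holds for every selection rule. Our main result is that the Top-$k$ rule attains it, on a convex loss whose gradient is arbitrarily close, in relative terms, to that of an isotropic quadratic. Consequently, at a fixed condition number and a fixed small step size, the largest long-run speedup of greedy over random coordinate descent is $\Theta(\log d)$. We also prove that for $k=1$, on every such loss with a Hessian at its minimizer, short windows drive the retention to $(1\pm\varepsilon)/d$ from almost every start. This collapse fails already for $k=2$.

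## 1 INTRODUCTION

Selective fine-tuning relies on a small set of coordinates carrying most of the gradient. GASDU (Anonymous) makes this quantitative. It updates only the Top-$k$ coordinates and refreshes the mask every $M$ steps. Under a Polyak–Łojasiewicz (PL) condition, its authors prove that step $t$ contracts the excess loss by $1-\alpha_t\mu\gamma$, where $\alpha_t$ is the retention factor. They measure $\alpha_t\approx85\%$ while updating $0.01\%$ of the parameters.

That analysis takes the retention at refresh times as given. However, the algorithm shrinks precisely the gradient entries that make the retention large. We therefore ask: **how much retention can last, on the most favorable loss?** A start that is already optimal in most coordinates gives a trivial answer, so we require a set of starts of positive measure.

The answer comes from viewing the mask as a communication channel. High retention forces fast convergence, which shrinks a cloud of starting points in all $d$ directions. A masked step contracts only $k$ directions. Any further shrinkage must come from the *choice* of mask, which carries at most $\log\binom dk$ nats per refresh. This gives a ceiling for all selection rules (Section 4.1).

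The ceiling allows a rule to look ahead and to use the mask as an optimal code, whereas Top-$k$ only sorts the current gradient. We show that Top-$k$ attains the ceiling nonetheless (Section 4.2). We build a convex loss on which sorting acts as a quantizer: the time at which a coordinate is selected reveals its error, and the resulting step cancels that error. Finally, we show that for $k=1$ and short windows, a Hessian at the minimizer rules this out, and greedy selection ends with the retention of a random mask (Section 4.3).

## 2 Related Work

*Greedy coordinate descent.* Nutini et al. (2015; 2022) and Karimi et al. (2016) prove guarantees for Gauss–Southwell rules that improve on those for random selection. Stich et al. (2017) observe that one greedy step can make $d$ times the progress of a random one, and that it is hard to tell whether this persists. They exhibit one quadratic and one start on which the retention stays below $4/d$. They also obtain lasting speedups on losses that ignore most coordinates.

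*Volume arguments.* Counting volume against the number of control sequences is the standard proof of the data-rate theorem (Tatikonda & Mitter, 2004; Nair & Evans, 2004). Dettmann et al. (2020, Theorem 2) use it for switching among nonsingular $d\times d$ matrices $A_i$. They show that no switching law achieves, from all starts, a contraction factor below $(\sum_i|\det A_i|^{-1})^{-1/d}$. Our Theorem 4.1 is this argument applied to nonlinear masked steps.

*Other ideas we use.* Repeatedly refining a box of uncertainty is the zooming technique of Brockett & Liberzon (2000). Sorting as a quantizer goes back to permutation codes (Berger et al., 1972). Theorem 4.4 uses a discrete form of the monotonicity of Rayleigh quotients along steepest-descent flows (Hynd & Lindgren, 2017). Ties among the active gradient entries are familiar from infinitesimal stagewise regression (Efron et al., 2004).

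**Positioning.** In data-rate theorems the designer chooses the encoder and the controller. Here both are fixed: the encoder is Top-$k$, and the controller is a gradient step on a single convex function. To our knowledge, it was not known that such a method can reach the volume bound, even up to a constant. For small steps, Theorem 4.4 also extends the phenomenon found by Stich et al. from one example to every positive definite Hessian and almost every start, with the optimal constant.

## 3 METHOD AND SETTING

Let $\mathcal F$ be the class of $L$-smooth functions $f:\mathbb R^d\to\mathbb R$ that have a unique minimizer $x^*$ and satisfy the PL inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$. Let $\Lambda_S$ be the projection onto the coordinates in $S$. We study
$$x_{t+1}=x_t-\gamma\Lambda_{S_t}\nabla f(x_t),\qquad \alpha_t=\frac{\|\Lambda_{S_t}\nabla f(x_t)\|^2}{\|\nabla f(x_t)\|^2},\tag{1}$$
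with $\alpha_t=0$ at $x^*$.

A *mask sequence* has $|S_t|=k$ and is constant on each *window* $\{jM,\dots,jM+M-1\}$. A *run* of GASDU is a trajectory in which each $S_{jM}$ indexes $k$ entries of $\nabla f(x_{jM})$ of largest magnitude. Ties may be broken arbitrarily. The case $k=M=1$ is classical Gauss–Southwell.

We assume $\gamma L<1$. At $\gamma L=1$, the loss $\frac L2\|x\|^2$ is minimized in finitely many steps.

We use two standard facts. The first is quadratic growth (Karimi et al., 2016), together with smoothness:
$$\tfrac\mu2\|x-x^*\|^2\le f(x)-f^*\le\tfrac L2\|x-x^*\|^2.$$
The second is the descent estimate behind the GASDU analysis:
$$f(x_{t+1})-f^*\le\big(1-(2-\gamma L)\gamma\mu\alpha_t\big)\big(f(x_t)-f^*\big).$$
Together they give
$$\|x_T-x^*\|\le\sqrt{L/\mu}\;\|x_0-x^*\|\exp\Big(-\big(1-\tfrac{\gamma L}2\big)\gamma\mu\sum_{t<T}\alpha_t\Big).\tag{2}$$

**Sustainable retention.** Write $\bar\alpha_T=\frac1T\sum_{t<T}\alpha_t$. Let $\alpha^\star$ be the supremum of all $\alpha$ for which some $f\in\mathcal F$ has a positive-measure set of starts, each admitting a run with $\limsup_T\bar\alpha_T\ge\alpha$.

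## 4 Theoretical Analysis

### 4.1 A Ceiling for Every Selection Rule

Define the capacity per step and per coordinate,
$$\Gamma=\frac1d\Big[\frac1M\log\binom dk+k\log\frac1{1-\gamma L}\Big].$$

**Theorem 4.1 (Retention Ceiling).** *Let $f\in\mathcal F$. For almost every $x_0$, all mask sequences satisfy*
$$\limsup_{T\to\infty}\frac1T\log\frac1{\|x_T-x^*\|}\le\Gamma,\qquad \limsup_{T\to\infty}\bar\alpha_T\le\frac{\Gamma}{(1-\gamma L/2)\gamma\mu}.$$
*If $x_0$ is uniform in a ball centered at $x^*$ and $M$ divides $T$, then with probability at least $1-e^{-d}$ all mask sequences satisfy*
$$\big(1-\tfrac{\gamma L}2\big)\gamma\mu\,\bar\alpha_T\le\Gamma+\frac{1+\frac12\log(L/\mu)}T.$$

*Proof.* See Appendix A.1. □

### 4.2 Top-k Attains the Ceiling

Put
$$r=\frac kd\Big(\frac L\mu+\frac{\log(d/k)}{M\gamma\mu}\Big),\qquad\rho=\min\{1,r\}.$$

**Theorem 4.2 (Sustainable Retention).** *For every $\kappa_0>1$ and $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose $L/\mu\ge\kappa_0$, $d/k\ge C$, $\gamma L\le1/C$ and $M\gamma\mu\le1/C$.*

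*(a) We have*
$$(1-\varepsilon)\frac{\rho}{1+C\rho/k}\ \le\ \alpha^\star\ \le\ (1+\varepsilon)\rho.$$
*The lower bound is achieved by a convex $f\in\mathcal F$ with $\|\nabla f(x)-\mu x\|\le\varepsilon\mu\|x\|$ for all $x$. It holds for $\liminf_T\bar\alpha_T$, along every run from a nonempty open set.*

*(b) If $(1-1/k)\,r\ge1+\varepsilon$, such an $f$ can be chosen so that $\alpha_t\to1$ along all these runs, and $\nabla f(x)=\lambda x+o(\|x\|)$ as $x\to0$. Here $\lambda>0$ depends only on $\mu,\kappa_0,\varepsilon$.*

*Proof.* See Appendices A.2–A.6. □

The construction alternates two phases. In the first, the gradient is flat and progress is slow, but sorting compresses the cloud of iterates at nearly the full capacity. In the second, the gradient is concentrated, and the stored precision is spent on fast progress. The transitions take a bounded time, while the phases can be arbitrarily long.

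Call $\liminf_T\frac1T\log(1/\|x_T-x^*\|)$ the *rate* of a trajectory.

**Corollary 4.3 (Greedy versus Random Selection).** *Let $k=M=1$. Fix $\varepsilon>0$, $L/\mu>1$ and a sufficiently small $\gamma L$. For large $d$, the supremum of the rates that Gauss–Southwell achieves on some $f\in\mathcal F$ from a positive-measure set is $(1\pm\varepsilon)(\log d)/d$. In contrast, on every $f\in\mathcal F$ and from almost every start, any coordinate order fixed in advance has rate $O(1/d)$, and uniform sampling almost surely has rate $\Theta(1/d)$.*

*Proof.* See Appendix A.6. □

### 4.3 Retention Collapse for a Single Coordinate

**Theorem 4.4 (Retention Collapse).** *Let $k=1$. Let $f\in\mathcal F$ satisfy $\nabla f(x)=H(x-x^*)+o(\|x-x^*\|)$, with $H$ symmetric positive definite. For every $\varepsilon>0$ there is $h_0=h_0(H,L,\varepsilon)>0$ with the following property. If $M\gamma\le h_0$, then for almost every $x_0$, every run satisfies*
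$$|d\,\alpha_t-1|\le\varepsilon\qquad\text{for all large }t.$$

*Proof.* See Appendix A.7. □

This fails for $k\ge2$. Fix $d\ge Ck$ and let $M\gamma\to0$. Then $r\to\infty$, so Theorem 4.2(b) gives losses with the fixed Hessian $\lambda I$ at the minimizer on which $\alpha_t\to1$.

**Overall Interpretation.** A random mask retains $k/d$ of the gradient on average. Top-$k$ can keep more for two reasons. Ill-conditioning contributes the term $L/\mu$ in $r$, and the information in the mask contributes $\log(d/k)/(M\gamma\mu)$. Both can be collected at once, and mask reuse costs only the second. For large $k$, lasting retention near $1$ has a sharp threshold at $r=1$.

## 5 IMPLICATIONS FOR FINE-TUNING

Take GASDU's nominal values $k/d=10^{-4}$ and $M=50$, with $\gamma L\le\frac12$. Then $\Gamma<9\cdot10^{-5}$. By Theorem 4.1, a lasting retention of $85\%$ requires $\gamma\mu<1.5\cdot10^{-4}$. So the retention-based guarantee can stay close to that of full gradient descent only when the latter already needs on the order of $d/k$ steps to halve the loss.

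Flat directions relax this constraint. Suppose the minimizers form a closed $C^1$ submanifold of codimension $s$. Inside any ball, its $\delta$-neighborhood has volume $O(\delta^s)$. The proof of Theorem 4.1 then gives the asymptotic retention bound for bounded trajectories with $(d/s)\Gamma$ in place of $\Gamma$.

These statements do not contradict the reported measurements, which use Adam, minibatches and a finite horizon. Within the model used to analyze GASDU, they show that high retention from a typical start is transient unless $\gamma\mu$ is tiny or most directions are flat.

## 6 Conclusion

The retention that periodic Top-$k$ selection can sustain is set by the capacity of its mask. Two questions remain open. First, the leading constant is undetermined when $k$ is bounded, $r$ is not small, and Theorem 4.2(b) does not apply. Second, our extremal losses are tuned to $\gamma$ and $M$, their good sets of starts are small, and they are convex and $\mu$-PL rather than $\mu$-strongly convex. We do not know whether a quadratic can collect the information term.

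## REFERENCES

Anonymous. GASDU: Gauss–Southwell dynamic update for efficient LLM fine-tuning. Manuscript under review.

T. Berger, F. Jelinek, and J. K. Wolf. Permutation codes for sources. *IEEE Transactions on Information Theory*, 1972.

R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 2000.

C. P. Dettmann, R. M. Jungers, and P. Mason. Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems. arXiv:2002.10369, 2020.

B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani. Least angle regression. *Annals of Statistics*, 2004.

R. Hynd and E. Lindgren. Approximation of the least Rayleigh quotient for degree $p$ homogeneous functionals. *Journal of Functional Analysis*, 2017.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. arXiv:1608.04636, 2016.

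G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 2004.

J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, and H. Koepke. Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*, 2015.

J. Nutini, I. Laradji, and M. Schmidt. Let's make block coordinate descent converge faster. *Journal of Machine Learning Research*, 2022.

S. U. Stich, A. Raj, and M. Jaggi. Approximate steepest coordinate descent. *ICML*, 2017.

S. Tatikonda and S. Mitter. Control under communication constraints. *IEEE Transactions on Automatic Control*, 2004.

## A Definitions and Proofs

### A.1 Retention Ceiling

**Step 1: Volume.** The map $\Phi(x)=x-\gamma\Lambda_S\nabla f(x)$ is Lipschitz, and it is injective because $\gamma L<1$. Almost everywhere, its Jacobian determinant equals $\det(I_k-\gamma[\nabla^2f]_{SS})$, whose modulus is at least $(1-\gamma L)^k$. The area formula gives
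$$\operatorname{vol}\Phi^{-1}(E)\le(1-\gamma L)^{-k}\operatorname{vol}E.\tag{A.1}$$
When $M$ divides $T$, a union bound over mask sequences yields
$$\operatorname{vol}\{x_0:\ x_T\in E\text{ for some mask sequence}\}\le e^{d\Gamma T}\operatorname{vol}E.\tag{A.2}$$
For other $T$, the same holds with an extra factor $\binom dk$.

**Step 2: Conclusions.** For $\varepsilon>0$, take $E=B(x^*,e^{-(\Gamma+\varepsilon)T})$. The bounds (A.2) are summable in $T$, so Borel–Cantelli gives the first claim. The second follows from (2).

If $x_0$ is uniform in $B(x^*,s)$, take $E=B(x^*,se^{-\Gamma T-1})$. The event in (A.2) has probability at most $e^{-d}$. On its complement, (2) gives the last claim. □

### A.2 Building Blocks

In A.2–A.6 we prove Theorem 4.2 with $O(\varepsilon)$ in place of $\varepsilon$, where $O(\varepsilon)$ hides an absolute constant. Rescaling $\varepsilon$ gives the statement. Set
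$$\lambda=\frac\mu{1-3\varepsilon},\quad F(x)=\frac\lambda2\|x\|^2,\quad a=\log\frac1{1-\gamma\lambda},\quad q=e^{-aM},\quad\iota=\frac{\gamma\lambda}{20d}.$$
Take $\varepsilon\le1/100$ small enough that $(1+\varepsilon)\lambda\le(1-\varepsilon)L$. Take $C$ large enough that $q\ge1-\varepsilon$. Then $a=(1+O(\varepsilon))\gamma\mu$.

Let $\mathbf 1_n\in\mathbb R^d$ be the indicator of the first $n$ coordinates, and let $\mathbf 1=\mathbf 1_d$. A coordinate is *visited* when it belongs to the mask of a window. On $F$, a visit multiplies it by $q$.

For $n\ge k$, visiting $1,\dots,n$ cyclically, $k$ at a time, is a run on $F$ from $\mathbf 1_n$. We call it the *cyclic run*. At each refresh its nonzero coordinates lie in $\{v,qv\}$, where $v$ is their maximum. After $n$ windows it reaches $q^k\mathbf 1_n$.

Suppose a step increases no $|x_i|$, and multiplies a coordinate of modulus at least $\frac34\|x\|_\infty$ by $1-\gamma\lambda$. Then $\|x^+\|^2\le(1-\frac{\gamma\lambda}{2d})\|x\|^2$, so
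$$\|x\|\ge(1+5\iota)\|x^+\|.\tag{A.3}$$
This covers every step of every run on $F$.

**Definition A.1 (Links).** A $C^1$ function $\psi$ with compact support in $\mathbb R^d\setminus\{0\}$ is *admissible* if $F+\psi$ is convex and $L$-smooth, and $\|\nabla\psi(x)\|\le\varepsilon\lambda\|x\|$. Put
$$\mathrm{Sh}(p,p')=\{x:(1+\iota)\|p'\|<\|x\|<(1+\iota)\|p\|\},$$
$$\mathrm{Box}(p,\delta)=\{x:\|x-p\|_\infty\le\delta\|p\|_\infty\}.$$
A *link* $(p,\delta)\to(p',\delta')$ of length $T$, a multiple of $M$, is an admissible $\psi$ supported in $\mathrm{Sh}(p,p')$ with the following property. Every run on $F+\psi$ from $\mathrm{Box}(p,\delta)$ has $x_0,\dots,x_{T-1}\in\mathrm{Sh}(p,p')$ and $x_T\in\mathrm{Box}(p',\delta')$.

Replacing $\psi$ by $c^2\psi(\cdot/c)$ scales both endpoints by $c$. Consecutive links have disjoint shells, so adding their functions concatenates them.

**Gluing.** Let $\psi_j$ be admissible, with disjoint supports that accumulate only at $0$. Put $f=F+\sum_j\psi_j$. Away from $0$, the gradient of $f$ is locally monotone and locally $L$-Lipschitz. Also $|f-F|\le\varepsilon F$ and $\|\nabla f(x)-\lambda x\|\le\varepsilon\lambda\|x\|$, so $f$ is $C^1$ at $0$. Restricting to segments shows that $f$ is convex and $L$-smooth. Finally,
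$$\|\nabla f\|^2\ge\frac{2(1-\varepsilon)^2\lambda}{1+\varepsilon}f\ge2\mu f.$$
Hence $f\in\mathcal F$, and $\|\nabla f(x)-\mu x\|\le O(\varepsilon)\mu\|x\|$.

**Bumps.** We use two local modifications.

- *Linear bump.* Fix a smooth radial cutoff $\eta$, equal to $1$ on $B(0,\frac12)$ and supported in $B(0,1)$. The function $\langle c,x-p\rangle\,\eta((x-p)/s)$ adds $c$ to the gradient on $B(p,s/2)$. Its Hessian is $O(\|c\|/s)$.
- *Quadratic bump.* Add $\frac12\langle(H-\lambda I)u,u\rangle\tilde\eta(u)$ to $F$, where $u=x-p$. The cutoff $\tilde\eta\in[0,1]$ equals $1$ near $0$, has arbitrarily small support, and varies slowly as a function of $\log\|u\|$. Then $\|u\|\|\nabla\tilde\eta\|+\|u\|^2\|\nabla^2\tilde\eta\|$ is arbitrarily small. The new Hessian equals $H$ near $p$, and is everywhere arbitrarily close to $(1-\tilde\eta)\lambda I+\tilde\eta H$. The change in the gradient is arbitrarily small.

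### A.3 Compression by Sorting

Put $R(d,k)=(1-2\varepsilon)\frac kd\big(\gamma L+\frac1M\log\frac dk\big)$.

**Lemma A.2 (Compression).** *Suppose $d/k$ exceeds a constant depending only on $\varepsilon$. Then there are an integer $N$, a length $T=MNd/k$, and $\theta_0>0$ such that, for all small $\delta$, there is a link*
$$(\mathbf 1,\delta)\to\big(q^N\mathbf 1,\ e^{-R(d,k)T}\delta\big)$$
*of length $T$. Its function $\psi$ is smooth, and $\theta_0I\preceq\nabla^2(F+\psi)\preceq(1-\frac\varepsilon2)LI$.*

**Step 1: Reduction to tie-breaking.** Call the iterates before time $T$ of all runs on $F$ from $\mathbf 1$ *nodes*. There are finitely many, and by (A.3) they lie in $\mathrm{Sh}(\mathbf 1,q^N\mathbf 1)$.

At a *refresh node*, every coordinate is an integer power of $q$. The node therefore records how often each coordinate has been visited. The remaining *inner nodes* are not of this form.

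To each node $p$ we will assign a vector $c_p$ and a diagonal matrix $H_p$ with entries in $(0,(1-\varepsilon)L]$. Neither will depend on $\delta$. Place disjoint quadratic bumps with Hessians $H_p$ at the nodes, and then linear bumps with vectors $\delta c_p$. For small $\delta$, the result is admissible and obeys the stated Hessian bounds. For $u$ in any fixed bounded set and small $\delta$,
$$\nabla(F+\psi)(p+\delta u)=\lambda p+\delta h,\qquad h=H_pu+c_p.$$
So Top-$k$ prefers the coordinates with fewest visits, and breaks ties by the largest $h_i$. The node moves as in a run on $F$, while $u\leftarrow u-\gamma\Lambda_Sh$. Initially $\|u\|_\infty\le1$.

At inner nodes take $h=(1-\varepsilon)Lu$. The last $M-1$ steps of a window then multiply each selected $u_i$ by
$$\tau=(1-(1-\varepsilon)\gamma L)^{M-1}.$$

At each refresh node we name at least $k$ *candidates*. Every other coordinate gets $h_i=\lambda u_i-\Omega$. The bounds on $u$ below do not depend on $\Omega$, so for large $\Omega$ only candidates are selected. Nodes that the resulting runs cannot reach need no bump.

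Write $u_i=m_i+\nu_i$. The *center* $m_i$ starts at $0$ and depends only on $i$ and its number of visits, so it can be used in $c_p$. We call $\nu_i$ the *error*.

**Step 2: Forced windows.** Take exactly $k$ candidates, with $h_i=\lambda\nu_i+m_i/\gamma$. The window replaces $u_i$ by $\tau(1-\gamma\lambda)\nu_i$. The new center is $0$, and $|\nu_i|$ is multiplied by at most $\tau$.

**Step 3: Sorting stages.** Let $G$ be a set of *targets* with $|\nu_i|\le E$. Fix an integer $B\ge4$ and put $\Delta=2E/B$.

Take a disjoint set of *rulers*, carrying labels $\ell_i\in\{-E,-E+\Delta,\dots,E\}$. Use each label at least $k$ times, and make the total number of targets and rulers a multiple of $k$. Fewer than $(B+2)k$ rulers suffice. All targets and rulers will have the minimal number of visits when the stage begins.

Define the *keys*
$$s_i=\nu_i\quad\text{for targets},\qquad s_i=\ell_i+\theta\nu_i\quad\text{for rulers}.$$
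Here $\theta\in(0,1)$ is small enough that $|s_i-\ell_i|\le\Delta/3$ for every ruler. One $\theta$ serves all stages, since there are finitely many and the error bounds below do not involve $\theta$.

The candidates are the targets and rulers not yet visited in this stage. Let $\hat\ell$ be the largest label of an unvisited ruler, or $-E$ if there is none. It is a function of the node. Give each candidate
$$h_i=\lambda(s_i-\hat\ell)+\hat\ell/\gamma.$$
The candidates are then visited in nonincreasing order of their keys, $k$ at a time. We claim that every selected coordinate satisfies
$$|s_i-\hat\ell|\le4\Delta/3.\tag{A.4}$$

- *Upper bound.* This is immediate if $\hat\ell=E$. Otherwise some ruler with label at most $\hat\ell+\Delta$ has been visited, and its key bounds all remaining keys.
- *Lower bound.* This is immediate if $\hat\ell=-E$. Otherwise the rulers labeled $\hat\ell-\Delta$ have strictly smaller keys than an unvisited ruler labeled $\hat\ell$, so they are all unvisited. Hence at least $k$ candidates have keys at least $\hat\ell-4\Delta/3$.

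After the first step of the window, a selected $u_i$ equals
$$m_i+(1-\gamma\lambda)(s_i-\hat\ell)\qquad\text{for a target},$$
$$(m_i-\ell_i)+\nu_i+(\ell_i-s_i)+(1-\gamma\lambda)(s_i-\hat\ell)\qquad\text{for a ruler}.$$
Take the new centers to be $\tau m_i$ and $\tau(m_i-\ell_i)$, respectively. Put $b=B/4$, so that $2\Delta=E/b$. By (A.4), the new error is at most $\tau E/b$ for a target, and at most $\tau(|\nu_i|+E/b)$ for a ruler.

**Step 4: The schedule.** Choose an integer $Q$ with $\frac{Q-1}{Q+1}\ge1-\varepsilon$. Split the coordinates into $Q$ groups, each of size at least $\lfloor d/Q\rfloor$. Put $B=\lfloor d/(Q^2k)\rfloor-2$.

*Sweep* $j$ consists of the $j$th visit to every coordinate. For $j\le kQ$, call group $j\bmod Q$ the *spare* group of sweep $j$. Run one sorting stage on each other group, drawing distinct rulers from the spare group. Then visit the rest of the spare group in forced windows. If the last of these windows is short, fill it with fewer than $k$ members of the next spare group, which thereby receive their next visit.

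All these sets are fixed in advance. There are enough rulers because $Q(B+2)k\le\lfloor d/Q\rfloor$.

Sweep $kQ$ ends at a window boundary. Finish with $k$ sweeps of forced windows in cyclic order, which reset all centers to $0$. In total there are $N=k(Q+1)$ sweeps.

**Step 5: The gain.** Suppose all errors are at most $E$ at the start of a block of $Q$ sweeps. By Steps 2 and 3 and induction on $j$, after $j$ of these sweeps:

- groups that have not yet been spare have errors at most $\tau^jb^{-j}E$;
- all other groups have errors at most $(j+1)\tau^jb^{-(j-1)}E$.

The final relative radius is therefore at most $e^{-Ng}\delta$, where
$$g=\frac{(Q-1)\log b-\log(Q+1)}{Q+1}+\log\frac1\tau+\log q.$$
We have $\log(1/\tau)\ge(1-\varepsilon)M\gamma L-1$, and $b\ge d/(8Q^2k)$ for large $d/k$. Thus for large $d/k$,
$$g\ge(1-2\varepsilon)\big(M\gamma L+\log(d/k)\big)=R(d,k)\,T/N.\qquad\square$$

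### A.4 Moving Between Flat and Concentrated Points

A *route* from $p$ to $p'$ consists of a function and one run. The function $\psi$ is $C^1$, has compact support in $\mathrm{Sh}(p,p')$, and satisfies $\operatorname{Lip}(\nabla\psi)<\varepsilon\lambda$. The run, on $F+\psi$, goes from $p$ to $p'$ in whole windows. Its iterates are distinct, and all but the last lie in the shell.

In a route we may break ties as we like. Its function is admissible, and routes scale and concatenate as links do.

**Lemma A.3 (Routes Are Robust).** *Suppose there is a route from $p$ to $p'\neq0$, and $p_i\ne p_i'$ for all $i$. Then there are $K\ge1$, $\delta_0>0$ and a neighborhood of $p'$ with the following property. For each $p''$ in that neighborhood and each $\delta\le\delta_0$, there is a link $(p,\delta)\to(p'',K\delta)$ of the same length as the route.*

*Proof.* Perturb the increments $x_{t+1}-x_t$ slightly, keeping each supported on $S_t$. At each perturbed iterate except the last, use a linear bump of fixed radius to prescribe the gradient. On $S_t$, make it $-1/\gamma$ times the new increment. Off $S_t$, make it $1-\zeta$ times the old gradient. For small $\zeta>0$ and small perturbations, the Lipschitz and shell conditions persist.

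Fix such a $\zeta$. Choose a much smaller perturbation that makes every entry on $S_t$ nonzero and preserves the total displacement. This is possible because each coordinate has a nonzero increment that can absorb the changes. Every selection is now strict.

Next add $p_i''-p_i'$ to the last increment of coordinate $i$. For $p''$ near $p'$, the selections remain strict with a uniform margin. Each masked step is $2$-Lipschitz, so nearby starts follow the same masks and end within $O(\delta)$ of $p''$. □

**Lemma A.4 (Routes Exist).** *There is $n_0=n_0(\varepsilon)$ such that the following routes exist, each with $p_i'<p_i$ for all $i$.*

*(i) From $\mathbf 1$ to a positive multiple of $\mathbf 1_n$, whenever $\max\{k,n_0\}\le n<d$.*

*(ii) From $\mathbf 1$ to a positive multiple of $\mathbf 1_1$, if $k\ge n_0$.*

*(iii) From $(1,v,\dots,v)$ to a positive multiple of $\mathbf 1$, if $k\ge2$ and $v=q^{(d-k)J}$ for an integer $J\ge1$.*

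*Proof of (i).* It suffices to go from $\mathbf 1_{n+1}$ to a multiple of $\mathbf 1_n$. Let $\beta=q^{kJ}$ with $J$ large, and let $e$ be the $(n+1)$st unit vector.

Follow the cyclic run for $n+1$ windows. In its last step, use a linear bump to raise the $(n+1)$st partial derivative, which is selected, by $q^k\beta/\gamma$. For small $\beta$ this is a route to $q^kp$, where $p=\mathbf 1_{n+1}-\beta e$. It remains to build a route from $p$.

Write $w=x_{n+1}$, $s=\frac1n\sum_{i\le n}x_i$ and $\varrho=\|x\|/(\beta\sqrt n)$. We use three auxiliary functions:

- a fixed smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\frac23]$ and to $1$ on $[1,\infty)$;
- a smooth radial $\chi_{\rm out}$, equal to $1$ for $\|x\|\le\|p\|$ and to $0$ for $\|x\|\ge(1+\frac\iota2)\|p\|$;
- the function $U(w,y)=w\min\{y,0\}^3/(w^2+y^2)$, with $U(0,0)=0$. It is $2$-homogeneous and $C^2$ off the origin, so its gradient is Lipschitz.

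Define
$$\psi=\lambda\chi(\varrho)\Big[\beta w\,\chi_{\rm out}+\frac2{\sqrt n}\,U\big(w,\sqrt n(s-\beta)\big)\big(1-\chi(\varrho/3)\big)\Big].$$
The two arguments of $U$ have orthonormal gradients, and they are $O(\beta\sqrt n)$ on $\{\varrho\le3\}$. By the product rule, $\operatorname{Lip}(\nabla\psi)$ is at most an absolute constant times $\lambda/\sqrt n$, plus a term from $\chi_{\rm out}$ that vanishes as $\beta\to0$. This is below $\varepsilon\lambda$ for $n\ge n_0$ and small $\beta$.

*Reaching $w=0$.* Where $s\ge\beta$ and $\|x\|\le\|p\|$, the gradient of $F+\psi$ is $\lambda(x+\beta e)$. So $x+\beta e$ can follow the cyclic run from $\mathbf 1_{n+1}$. After $(n+1)J$ windows, $x=\beta\mathbf 1_n$.

*Staying at $w=0$.* Now follow the cyclic run on the first $n$ coordinates. Along it, $\nabla\psi=\lambda\chi(\varrho)(2s-\beta)e$. We must check that this entry need not be selected.

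At a refresh, let the first $n$ coordinates lie in $\{v,qv\}$, with maximum $v$. Let $y$ be the $k$th largest of them. If $s<\beta/2$, then $\varrho\le s/(q\beta)<\frac23$ and the entry vanishes. Otherwise it suffices to show that $\beta-y\le2(\beta-s)$. There are three cases.

- If $y=v$, the inequality follows from $s\le v\le\beta$.
- If $y=qv$ and $v\le q\beta$, then $\beta-y\le(\beta-v)+(1-q)\beta\le2(\beta-v)\le2(\beta-s)$.
- If $y=qv$ and $v=\beta$, then fewer than $k$ coordinates equal $\beta$. At least one window has passed, so at least $k$ coordinates equal $y$. Thus $\beta-s\ge(\beta-y)/2$.

Stop at a multiple of $\mathbf 1_n$ with $\varrho<\frac12$. The norms decrease strictly throughout, and (A.3) gives the shell condition.

*Proof of (ii).* Use (i) to reach a multiple of $\mathbf 1_k$, and then keep the mask $\{1,\dots,k\}$. At each iterate $x$, use a linear bump of radius $\iota\|x\|/2$ to add $\zeta'x_1$ to the partial derivatives $2,\dots,k$, where $0\le\zeta'\le\zeta$. These bumps are disjoint by (A.3), and they meet the Lipschitz bound for a small fixed $\zeta>0$.

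Each step lowers the common ratio $x_i/x_1$ by $\gamma\zeta'/(1-\gamma\lambda)$. So it can be brought exactly to $0$ in finitely many steps. Complete the last window with $\zeta'=0$.

*Proof of (iii).* Take $\psi=0$. Always select coordinate $1$, and visit the others cyclically, $k-1$ at a time. After $j\le(d-1)J$ windows, coordinate $1$ equals $q^j$. The others are powers of $q$ with exponent at least
$$(d-k)J+\lfloor j(k-1)/(d-1)\rfloor\ge j.$$
So this is a run. At $j=(d-1)J$, all coordinates are equal. □

### A.5 High-Retention Phases

Put $p_{n,\xi}=\mathbf 1_n+\xi(\mathbf 1-\mathbf 1_n)$. In the next two lemmas, "small $\delta$" and $O(1)$ are uniform in $\xi$.

**Lemma A.5 (Spending Precision).** *Let $k\le n<d$, and let $\xi=q^{kJ}$ for an integer $J\ge1$. For small $\delta$ there is a link $(p_{n,\xi},\delta\xi)\to(\xi\mathbf 1,\delta)$ of length $\frac n{ka}\log\frac1\xi$. All but $O(1)$ of its steps have $\alpha_t\ge(1-O(\varepsilon))k/n$.*

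*Proof.* Follow the cyclic run on the first $n$ coordinates for $nJ$ windows. At each refresh iterate $x$, place a linear bump of radius $\iota\|x\|/2$ and vector $-\zeta\lambda(I-\Lambda_S)x$. The bumps are disjoint by (A.3), and they are admissible for a small fixed $\zeta>0$.

Every selection now has margin at least $\zeta\lambda\xi$. Within distance $\iota\|x\|/4$ of each iterate $x$, the Hessian is $\lambda I$. Hence, for small $\delta$, coordinate errors of size $\delta\xi$ neither grow nor change the masks.

Let $v$ be the largest coordinate of the reference run at the latest refresh. The selected gradient entries are at least $\lambda(q^2v-\delta\xi)$. The first $n$ entries are at most $\lambda(v+\delta\xi)$ in modulus, and the others at most $2\lambda\xi$. This gives the retention bound while $v\ge\xi\sqrt{d/\varepsilon}$, which fails for only $O(1)$ steps. □

**Lemma A.6 (Compressing While Descending).** *Let $k\ge2$ and $0<R'\le R(d-1,k-1)$.*

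*(i) If $R'>a$, the conclusion of Theorem 4.2(b) holds.*

*(ii) Suppose $R'<a$. Fix a sufficiently small $v>0$, and let $\delta$ be small. For a sequence of values $\xi\to0$, there are links $(p_{1,\xi},\delta\xi)\to(c\,p_{1,v},\delta)$, with $c=c(\xi)>0$, of length $\frac1{a-R'}\log\frac v\xi$. Every step has $\alpha_t\ge1-\varepsilon$.*

**Step 1: A self-similar block.** Write $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$. Apply Lemma A.2 to $y$ with mask size $k-1$, obtaining $N$, $T$ and $\theta_0$. Put
$$\sigma=e^{-R'T},\qquad\omega=e^{-aT},\qquad s=\frac{1-\sigma}{1-q^N},\qquad y^\circ=(1-s)\mathbf 1.$$
Let $\psi$ be the link for the radius $\delta/s$, and define
$$\Psi(y)=s^2\psi\big((y-y^\circ)/s\big)-\lambda\langle y^\circ,y\rangle\,\eta(y/\Omega).$$
For a large fixed $\Omega$, the Hessian of $F+\Psi$ lies between $\frac{\theta_0}2I$ and $(1-\frac\varepsilon4)LI$. On the region visited, $F+\Psi$ is a translated and scaled copy of $F+\psi$, up to a constant.

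Since $1-s+sq^N=\sigma$, every run of length $T$ on $F+\Psi$ maps $\mathrm{Box}(\mathbf 1,\delta)$ into $\sigma\,\mathrm{Box}(\mathbf 1,\delta)$. The iterates, the support of $\Psi$, $|\Psi|$ and $\|\nabla\Psi\|$ are all bounded uniformly in $\delta$.

**Step 2: Using $z$ as a clock.** Let $\varphi$ be smooth, with values in $[0,1]$. Let it equal $1$ on $[(1+3\iota)\omega,1+\frac\iota4]$ and be supported in $[(1+2\iota)\omega,1+\frac\iota2]$. Put
$$v_j=\xi\sigma^j,\qquad\psi_j(z,y)=\varphi(z/\omega^j)\,v_j^2\,\Psi(y/v_j).$$
These functions have disjoint supports.

The $yy$ block of $\nabla^2(F+\psi_j)$ is a convex combination of $\lambda I$ and $\nabla^2(F+\Psi)$. For $v_j\le\omega^j$, the other blocks of $\nabla^2\psi_j$ are $O(v_j/\omega^j)$, and so is $\|\nabla\psi_j(x)\|/\|x\|$. Hence $\psi_j$ is admissible whenever $v_j/\omega^j\le v$, for every small enough $v$. The threshold on $v$ does not depend on $\delta$.

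Start with $|z-1|\le\delta$ and $y\in\xi\,\mathrm{Box}(\mathbf 1,\delta)$. By induction, as long as $v_j/\omega^j\le v$, the following hold during steps $jT,\dots,(j+1)T-1$:

- the ratio $z/\omega^j$ lies in the plateau of $\varphi$, so the $z$-derivative is $\lambda z$;
- the $y$-gradient is $O(v_j)$, so $z$ is selected and is multiplied by $1-\gamma\lambda$ at each step;
- the other $k-1$ places in the mask execute the block of Step 1 on $y/v_j$.

In particular, $\alpha_t=1-O(v_j^2/\omega^{2j})$, which is at least $1-\varepsilon$ for small $v$.

**Step 3: The two cases.** If $R'>a$, then $\sigma<\omega$. Take $\xi=v$ and glue all the $\psi_j$. Since $v_j/\omega^j\to0$, we get $\alpha_t\to1$ and $\nabla f(x)=\lambda x+o(\|x\|)$.

If $R'<a$, take $\xi=v(\omega/\sigma)^J$ and use $\sum_{j<J}\psi_j$. After $JT=\frac1{a-R'}\log\frac v\xi$ steps, the run lies in $\mathrm{Box}(\omega^Jp_{1,v},\delta)$. On the supports and along the runs we have $\|y\|=O(v)z$. So the shell conditions hold for small $v$. □

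### A.6 Sustainable Retention

*Proof of Theorem 4.2.* The upper bound follows from Theorem 4.1, $\binom dk\le(ed/k)^k$ and $\alpha_t\le1$.

Write $R=R(d,k)$. Then
$$R/a\ge(1-O(\varepsilon))\,r,\qquad R(d-1,k-1)\ge(1-1/k)R\quad(k\ge2).$$
Part (b) follows from Lemma A.6(i).

For the lower bound in (a), let $n_1=\max\{n_0,\lceil1/\varepsilon\rceil\}$ and take $C>n_1$. We distinguish two cases.

- If $k\le n_1$, put $n=n_1$.
- If $k>n_1$, put $n=1$ and $R'=\min\{(1-1/k)R,\ (1-\varepsilon)a\}$. Fix $v$ of the form in Lemma A.4(iii), small enough for Lemma A.6.

Fix the route from $\mathbf 1$ to a multiple of $\mathbf 1_n$. If $k>n_1$, also fix the route from $p_{1,v}$ to a multiple of $\mathbf 1$. Let $K$ serve these routes in Lemma A.3. Then fix a small $\delta$, and finally choose a small $\xi$ of the form required in A.5.

Concatenate the following links, each suitably scaled.

1. Starting from $(\mathbf 1,K\delta)$, repeat Lemma A.2 until the relative radius is at most $\delta\xi/K$. This takes $\frac1R\log\frac1\xi+O(1)$ steps.
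2. Use the first route and Lemma A.3 to reach a multiple of $p_{n,\xi}$, with relative radius $\delta\xi$. This takes $O(1)$ steps.
3. If $k\le n_1$, apply Lemma A.5. Otherwise apply Lemma A.6(ii), followed by the second route and Lemma A.3.

The result is a link $(\mathbf 1,K\delta)\to(c\mathbf 1,K\delta)$ with $0<c<1$. Glue its copies at the scales $1,c,c^2,\dots$. This gives a convex $f\in\mathcal F$ on which every run from $\mathrm{Box}(\mathbf 1,K\delta)$ repeats the cycle forever.

For small $\xi$, the $O(1)$ terms are negligible against $\log(1/\xi)$. If $k\le n_1$, the mean retention over each cycle is at least
$$(1-O(\varepsilon))\frac{1/a}{1/R+n_1/(ka)}\ge(1-O(\varepsilon))\frac\rho{1+n_1\rho/k}.$$
If $k>n_1$, we use $R'\le R$ and $1/k\le\varepsilon$. The mean retention is at least
$$(1-O(\varepsilon))\frac{R}{R+a-R'}\ge(1-O(\varepsilon))\frac{R'}a\ge(1-O(\varepsilon))\rho.\qquad\square$$

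*Proof of Corollary 4.3.* Here $\Gamma=(\log d+O(1))/d$, which gives the upper bound. As $d\to\infty$ we have $r\to0$ and $\gamma\mu r\ge(\log d)/d$. So Theorem 4.2(a) and (2) give the lower bound.

For an order fixed in advance, the union bound in A.1 is unnecessary. The rate is then at most $\frac1d\log\frac1{1-\gamma L}$ for almost every start. By Fubini, this also holds almost surely under uniform sampling.

Uniform sampling also gives $\mathbb E[f(x_T)-f^*]\le(1-\gamma\mu/d)^T(f(x_0)-f^*)$. Markov's inequality, Borel–Cantelli and quadratic growth show that its rate is almost surely at least $\gamma\mu/(2d)$. □

### A.7 Retention Collapse

Take $x^*=0$, $d\ge2$ and $h=M\gamma\le1/(2L)$. Constants in this section depend only on $H$, $L$ and $\varepsilon$.

**Step 1: Every coordinate is selected infinitely often.** At each refresh $\alpha_t\ge1/d$, so $x_t\to0$ by (2). There are countably many finite mask sequences. By (A.1), for almost every $x_0$ no iterate has a zero coordinate. A coordinate selected only finitely often would therefore stay at a nonzero value, contradicting $x_t\to0$.

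**Step 2: A Lyapunov function for the direction.** For a refresh iterate $x$, put
$$u=\frac x{\|x\|_1},\qquad\tau=\|Hu\|_\infty,\qquad E=\langle Hu,u\rangle,\qquad V(u)=\log E.$$
At late times $\|\nabla f(x)-Hx\|\le h\|x\|_1$. The selected index $i$ then has $|(Hu)_i|\ge\tau-2h$. By smoothness, the next refresh iterate satisfies
$$x^+/\|x\|_1=u-h(Hu)_ie_i+O(h^2).$$
The quadratic form of $H$ at this vector is $E-2h\tau^2+O(h^2)$. Its $\ell_1$ norm is at least $1-h\tau-O(h^2)$. Hence, for a constant $C_1$,
$$\|u^+-u\|\le C_1h,\qquad V(u^+)-V(u)\le-hD(u)+O(h^2),$$
where $D(u)=2\tau(\tau-E)/E$.

The function $D$ is continuous, and it is nonnegative by Hölder's inequality. It vanishes only if $(Hu)_j=\tau\operatorname{sign}u_j$ on the support $I$ of $u$. In that case $u_I$ is a positive multiple of $H_{II}^{-1}\operatorname{sign}u_I$. So the zero set $Z$ of $D$ on the $\ell_1$ sphere is finite.

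**Step 3: The direction is trapped near one point of $Z$.** Fix $s_1>0$ so small that the balls $B(z,2s_1)$, $z\in Z$, are disjoint. Let $c>0$ be the minimum of $D$ at distance at least $s_1/2$ from $Z$. Choose $s_2<s_1/4$ so that $|V-V(z)|\le cs_1/(20C_1)$ on each $B(z,2s_2)$.

Choose $h_0$ so that, for $h\le h_0$, we have $C_1h\le s_2$ and
$$V(u^+)-V(u)\le-hD(u)/2\qquad\text{whenever }\operatorname{dist}(u,Z)\ge s_2.$$
Since $V$ is bounded, $u$ lies within $s_2$ of $Z$ at infinitely many refreshes. Consider two consecutive such times, near $z$ and $z'$.

If the orbit stays in $B(z,s_1)$ between them, then $z'=z$. Otherwise, its first move lands in $B(z,2s_2)$, and $V$ decreases from then until the second time. Crossing the annulus $s_1/2\le\|u-z\|<s_1$ takes at least $s_1/(4C_1h)$ windows, which lower $V$ by at least $cs_1/(8C_1)$. Therefore
$$V(z')\le V(z)+\frac{cs_1}{10C_1}-\frac{cs_1}{8C_1}<V(z).$$
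Since $Z$ is finite, this happens finitely often. So $u$ eventually stays in a single ball $B(z,s_1)$. The normalized iterates between refreshes then stay in $B(z,2s_1)$, after decreasing $h_0$ if necessary.

**Step 4: The gradient there is flat.** Suppose $|(Hz)_j|<\|Hz\|_\infty$ for some $j$. If $s_1$ was chosen small enough, coordinate $j$ is eventually never selected. This contradicts Step 1.

Hence all entries of $Hz$ have the same modulus. For small $s_1$ and all large $t$, each coordinate therefore carries a fraction between $(1-\varepsilon)/d$ and $(1+\varepsilon)/d$ of $\|\nabla f(x_t)\|^2$. Both conditions on $s_1$ depend only on $H$ and $\varepsilon$, because $Z$ is finite. □
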